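# Sharp Regret Bounds for Online Buffering Problems Using Shadow Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer with a buffer of size $B$ must meet a stream of demands under changing prices, and wants to spend little more than the best of $N$ expert policies. Geulen, Vöcking and Winkler showed that the optimal regret over $T$ steps has order $\sqrt{BT\ln N}$. Their upper bound has leading constant $\sqrt8$.

We show that the optimal regret is asymptotically $\sqrt{BD\ln N/8}$, where $D\le T$ is the total demand, whenever single purchases are small compared with the buffer. The algorithm works in the original protocol and needs no convexity. Its constant is half of a lower bound that applies to the usual reduction to experts with switching costs.

If the buyer may see the current step before deciding, purchases of any size can be handled. We then obtain the optimal constant $1/\sqrt8$ for convex costs and the constant $1/2$ for general costs.

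## 1 Introduction

In the online buffering problem, a commodity can be bought ahead of time and kept in an initially empty buffer of size $B$. Step $t\in\{1,\dots,T\}$ brings a demand $d^t\in[0,1]$, a purchase limit $b^t\ge d^t$, and a cost function $f^t$ on $[0,b^t]$ with $f^t(0)=0$. Buying $x$ units costs $f^t(x)$ and changes the buffer level by $x-d^t$. The level must remain in $[0,B]$. We write $D=\sum_t d^t$.

We ask how closely an online algorithm can match the best of several given policies. The order of growth of the difference is known. Our subject is its leading constant.

### 1.1 Experts and the Shrinking Dartboard Bound

There are $N\ge2$ experts, each with its own buffer. Expert $i$ buys $x_i^t$ units in step $t$ and reaches level $s_i^t$. Its purchases and costs up to step $t$ total $X_i^t$ and $C_i^t$. The regret of an algorithm is its expected cost minus $C^T_{\rm best}=\min_i C_i^T$.

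Geulen, Vöcking and Winkler [10] derived the Shrinking Dartboard (SD) algorithm from Weighted Majority [13]. Their main theorem states, for $\eta\le 1/2$, that

$$C^T_{\rm SD}\le(1+\eta+2\eta B)C^T_{\rm best}+\frac{\ln N}{\eta}+B(\ln N+1).\tag{1}$$

For large $B$, the best $\eta$ gives the leading term $\sqrt{8BT\ln N}$. Their lower bound sequence, with prices scaled to $[0,1]$, gives $\sqrt{BT\ln N/24}$.

### 1.2 The Learning Model

We assume that marginal prices lie in $[0,1]$:

$$0\le f^t(x')-f^t(x)\le x'-x\qquad\text{for }x\le x'.\tag{2}$$

Only average prices are explicitly bounded in [10]. The proof of (1), however, charges at most one for each additional unit and nothing for reducing a purchase, which amounts to (2). Proposition 10 shows that bounded average prices alone allow linear regret.

We charge units when they are bought. Charging them when they are used, as in [10], changes the regret by at most $B$.

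In each step an algorithm *requests* an amount and buys the feasible amount nearest to it. We distinguish two protocols.

* A **committed** algorithm picks an expert, or a convex combination of experts, before it sees anything of step $t$. It then requests the corresponding amount. This is the protocol of [10].
* An **informed** algorithm first sees $d^t$, $f^t$ and the amounts $x_i^t$. It may then request any amount.

For randomized algorithms, the input and the experts' purchases are fixed in advance. Parameters may depend on a bound $X\ge D+B$, such as $X=T+B$. Note that $X_i^T\le X$. We let $\beta$ denote a known bound on the single purchases $x_i^t$.

### 1.3 Our Contribution

Our main result, Theorem 4, is a committed algorithm with regret at most

$$\Big(\frac1{\sqrt8}+22\,(\beta/B)^{1/4}\Big)\sqrt{BX\ln N}+22B\ln N.$$

For $\beta=o(B)$, this lowers the leading term obtained from (1) by a factor of eight. Theorem 9 shows that the new constant is optimal.

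The table lists the coefficient of $\sqrt{BD\ln N}$ as $D\to\infty$ and then $N\to\infty$. The entries also apply to $\sqrt{BT\ln N}$ if $B$ and $\beta$ tend to infinity.

| Protocol | Costs | Purchases | Upper bound | Lower bound |
|---|---|---|---|---|
| committed | general | $\beta=o(B)$ | $1/\sqrt8$ (Theorem 4) | $1/\sqrt8$ |
| committed, deterministic | convex | $\beta=o(B)$ | $1/\sqrt8$ (Theorem 5) | $1/\sqrt8$ |
| informed, deterministic | convex | any | $1/\sqrt8$ (Theorem 6) | $1/\sqrt8$ |
| informed | general | any | $1/2$ (Theorem 8) | $1/\sqrt8$ |

The restriction in the first two rows cannot simply be dropped: for $\beta=B$, every committed algorithm has coefficient at least $1/\sqrt2$. Theorem 8 also improves the multiplicative form of (1) for informed algorithms, replacing $1+\eta+2\eta B$ by $1+\eta B/4$.

We do not close the factor $\sqrt2$ in the last row, nor determine the constant for committed algorithms with large purchases. Lower-order terms are not optimized.

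### 1.4 Related Work

The analysis of SD reduces buffering to an expert problem with losses in $[0,1]$ and a charge of $B$ per switch. Earlier algorithms with few switches are due to Blum and Burch [4] and Kalai and Vempala [12]. Later work gives random-walk perturbations [8], higher-order bounds [11], high-probability bounds [1], bounds on every interval [7], and comparator-adaptive bounds [16]. Recent papers treat switching costs against adaptive adversaries [3] and leaky storage with a parametric policy class [2]. We know of no earlier sharp constant for buffering.

No algorithm for switching costs can yield our bounds through this reduction. To see this, let $B$ be an integer and give each expert an independent fair bit as its loss throughout each block of $B$ steps. A learner that starts a block with loss one pays at least $B$ in it, whether or not it switches. The random-walk argument of [5] then gives asymptotic regret at least $\sqrt{BT\ln N/2}$.

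Several of our tools are borrowed. Lazy sampling comes from [4, 10, 12], and the second-order correction in Lemma 3 from [6]. Deriving an algorithm from a potential by a one-step minimax argument follows [14]. Steering a store by a price that depends on its level is familiar from Lyapunov control [15]. The first lower bound in Theorem 9 is the construction of [10] with shorter purchase phases. The new ingredients are the potentials of Lemmas 2 and 7 and the two-mode sampling in Theorem 4.

### 1.5 Applications

Both regimes occur among the examples of [10]. A vehicle battery takes many steps to charge, so $\beta$ is much smaller than $B$. Theorem 4 covers this case even if the engine's cost curve is not convex. A driver at a filling station can fill the tank at once but sees the price first, which is the situation of Theorem 6.

## 2 The Shadow Price Algorithm

In the algorithms and proofs of Sections 2–4, we divide all amounts and costs by $B$, so that $B=1$. The bound $d^t\le1$ is not used there. Theorems are stated in the original units. We write $z_+=\max\{z,0\}$, $H$ for entropy, and $\mathrm{KL}$ for relative entropy.

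The first lemma bounds the cost of keeping the requests feasible.

**Lemma 1** *Suppose an algorithm requests $a^t\in[0,b^t]$ in step $t$. For any $y^0,\dots,y^T\in[0,1]$, its cost is at most*

$$y^0+\sum_t\Big(f^t(a^t)+(y^t-y^{t-1}+d^t-a^t)_+\Big).$$

**Proof.** The algorithm's level $\sigma^t$ is the projection of $\tilde\sigma=\sigma^{t-1}+a^t-d^t$ onto $[0,1]$. By (2), step $t$ costs at most $f^t(a^t)+(-\tilde\sigma)_+$. Moreover,

$$(-\tilde\sigma)_++(y^t-\sigma^t)_+=(y^t-\tilde\sigma)_+\le(y^t-y^{t-1}+d^t-a^t)_++(y^{t-1}-\sigma^{t-1})_+.$$

Summing over $t$ proves the claim. ■

The *Shadow Price (SP)* algorithm credits each expert for its stock at a price $v\in[0,1]$, which it chooses jointly with the weights. For a probability vector $w$ and levels $s\in[0,1]^N$, define

$$F(a)=\sum_{i:\,s_i>a}w_i,\qquad \gamma(w,s)=\int F(1-F)\,da=\frac12\sum_{i,j}w_iw_j|s_i-s_j|.$$

Let $\theta(z)=z(1-z)$ for $z\le1/2$ and $\theta(z)=1/4$ otherwise. Put

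$$\psi(z,v)=v(1-v)z(1-z)-\frac{\theta(z)}4+\frac z{16},\qquad\Psi(w,v;s)=\int_{\mathbb R}\psi(F(a),v)\,da.$$

The function $\psi$ is continuously differentiable and vanishes for $z\in\{0,1\}$. Thus $\Psi=0$ if $w$ is a point mass or all levels agree.

**Lemma 2** *Let $0<\eta\le1$.*

(a) *$\Psi(w,v;s^t)\le\Psi(w,v;s^{t-1})+\langle w,x^t\rangle/16$.*

(b) *$\partial_v\Psi=(1-2v)\gamma(w,s)$, and $\gamma(w,s)\le\sum_iw_i|s_i-y|$ for every $y$.*

(c) *$v\langle w,s\rangle+(1/\eta+2)H(w)+\frac\eta2\Psi(w,v;s)$ is jointly concave in $(w,v)$.*

**Proof.** The demand shifts all levels equally and leaves $\Psi$ unchanged. Purchases increase $F$ pointwise, by a total area of $\langle w,x^t\rangle$. Part (a) follows from

$$\partial_z\psi=v(1-v)(1-2z)-\tfrac14(1-2z)_++\tfrac1{16}\le\tfrac1{16}.$$

Part (b) follows from the definitions and the triangle inequality.

For (c), move along a line segment with $w>0$, and denote derivatives by dots. Set $A^2=\sum_i\dot w_i^2/w_i$ and $R=|\dot v|\sqrt\gamma$. Since $\sum_i\dot w_i=0$, Cauchy–Schwarz gives $|\dot F|\le A\sqrt{F(1-F)}$. As $\dot F$ vanishes outside $[0,1]$,

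$$\int|\dot F|\le A\sqrt\gamma,\qquad\int\dot F^2\le A^2/4.$$

The second derivative of $v\langle w,s\rangle$ is $2\dot v\int\dot F\le2AR$, and that of $H$ is $-A^2$. Since $\partial_z^2\psi\le1/2$, we have $\ddot\Psi\le-2R^2+2AR+A^2/8$, except at finitely many points. The total is at most

$$-\Big(\frac1\eta+2-\frac\eta{16}\Big)A^2+(2+\eta)AR-\eta R^2.$$

This is nonpositive because $(2+\eta)^2/(4\eta)\le1/\eta+2-\eta/16$. Concavity extends to the boundary by continuity. ■

Assume $\beta\le1$, and fix

$$S=\sqrt{X\ln N},\quad\omega=\frac SX,\quad\lambda=\sqrt\beta,\quad\eta=\min\{\sqrt{32}\,\omega,\tfrac12\},\quad\alpha=\min\{\omega/\lambda,\tfrac12\}.$$

These choices give

$$\rho:=\Big(\frac\eta{32}+\alpha\beta\Big)X+\Big(\frac1\eta+\frac1\alpha+2\Big)\ln N\le\Big(\frac1{\sqrt8}+2\lambda\Big)S+6\ln N.\tag{3}$$

The weights are computed from a parameter $\kappa\ge0$ and losses $c_i^t\in[0,x_i^t]$, both specified later. For a real number $Y$ and a positive probability vector $q$, define

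$$\begin{aligned}G^t(w,v;Y,q)={}&v(\langle w,s^t\rangle-Y)+\Big(\frac1\eta+\frac1\alpha+2\Big)H(w)+\frac\eta2\Psi(w,v;s^t)\\&-\sum_iw_i\Big(\sum_{k\le t}c_i^k+\Big(\frac\eta{32}+\alpha\beta\Big)X_i^t+\kappa\ln q_i\Big).\end{aligned}$$

Here $Y$ is a virtual buffer level, and $q$ is a slowly moving copy of the weights.

**Algorithm 1** (Shadow price weights). Start with uniform $w^0=q^0$ and $Y^0=0$. After step $t$:

1. Set $\tilde Y^t=Y^{t-1}+\langle w^{t-1},x^t\rangle-d^t$.
2. Let $q^t$ minimize $\|q-q^{t-1}\|_1+\max_{w,v}G^t(w,v;\tilde Y^t,q)$.
3. Let $(w^t,v^t)$ maximize $G^t(w,v;\tilde Y^t,q^t)$.
4. Set $Y^t=\langle w^t,s^t\rangle+\frac\eta2(1-2v^t)\gamma(w^t,s^t)$.

For $\kappa>0$, the minimum in line 2 exists because the objective diverges as any $q_i\to0$. For $\kappa=0$, it is attained at $q^{t-1}$.

Lemma 2(b), with $y=0$ and $y=1$, yields

$$Y^t\ge(1-\eta)\langle w^t,s^t\rangle,\qquad1-Y^t\ge(1-\eta)\langle w^t,\mathbf 1-s^t\rangle.\tag{4}$$

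**Lemma 3** *For every expert $i$,*

$$V:=\sum_t\Big(\langle w^{t-1},c^t\rangle+(Y^t-\tilde Y^t)_++\|q^t-q^{t-1}\|_1\Big)\le\sum_tc_i^t+\rho+\kappa\ln N.$$

*If $\kappa>0$, then $w^t\ge(1-2/\kappa)q^t$ coordinatewise.*

**Proof.** Fix $t,Y,q$, and let $(w^*,v^*)$ maximize $G=G^t(\cdot,\cdot;Y,q)$. Then $w^*>0$, since entropy has infinite slope at the boundary. By Lemma 2(c), $G+\mathrm{KL}(w\|w^*)/\alpha$ is concave. It has the same directional derivatives as $G$ at $(w^*,v^*)$, so

$$G(w,v)\le G(w^*,v^*)-\mathrm{KL}(w\|w^*)/\alpha.\tag{5}$$

In particular, $w^*$ is unique. Let $\Lambda^t=\max_{w,v}G^t(w,v;Y^t,q^t)$.

We first consider line 4. The $v$-derivative at the maximizer in line 3 is $Y^t-\tilde Y^t$. Hence $v^t=1$ if this number is positive, and $v^t=0$ if it is negative. Replacing $\tilde Y^t$ by $Y^t$ makes this derivative zero and leaves the $w$-derivatives unchanged. By concavity, $(w^t,v^t)$ remains a maximizer, and

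$$\Lambda^t+(Y^t-\tilde Y^t)_+=\max_{w,v}G^t(w,v;\tilde Y^t,q^t).\tag{6}$$

Next, fix $(w,v)$ and put $\xi=vx^t-c^t$. Lemma 2(a) and (5) give

$$\langle w^{t-1},c^t\rangle+G^t(w,v;\tilde Y^t,q^{t-1})-\Lambda^{t-1}\le\langle w-w^{t-1},\xi\rangle-\alpha\beta\langle w,x^t\rangle-\frac{\mathrm{KL}(w\|w^{t-1})}\alpha.$$

Maximizing the right side over $w$ gives

$$\frac1\alpha\ln\sum_iw_i^{t-1}e^{\alpha\xi_i-\alpha^2\beta x_i^t}-\langle w^{t-1},\xi\rangle.$$

We have $\xi_i^2\le\beta x_i^t$ and $|\alpha\xi_i|\le1/2$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, this expression is nonpositive.

By (6) and the choice of $q^t$, the $t$-th summand of $V$ is therefore at most $\Lambda^{t-1}-\Lambda^t$. Initially, $\Lambda^0=(1/\eta+1/\alpha+2+\kappa)\ln N$. Taking $v=0$ and the point mass on $i$ shows that $\Lambda^T\ge-\sum_tc_i^t-(\eta/32+\alpha\beta)X$. This proves the first claim.

The maximum in line 2 is a convex function of the vector $(-\kappa\ln q_i)_i$. As the maximizing $w$ is unique, this function is differentiable, with gradient $w^t$ at $q=q^t$. Moving mass from $i$ to $j$ cannot improve $q^t$, so

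$$2+\kappa w_i^t/q_i^t-\kappa w_j^t/q_j^t\ge0.$$

Choosing $j$ with $w_j^t\ge q_j^t$ proves the second claim. ■

SP runs Algorithm 1 with

$$c_i^t=\frac{f^t(x_i^t)+\lambda x_i^t}{1+\lambda},\qquad\kappa=\max\{2\sqrt\lambda/\omega,\,4\}.$$

The surcharge $\lambda x_i^t$ will pay for sampling noise. Let $\varepsilon=\eta+2/\kappa\le1$. Lemma 3 gives

$$(1-\varepsilon)q^t\le(1-\eta)w^t.\tag{7}$$

Thus $r^t=(w^t-(1-\varepsilon)q^t)/\varepsilon$ is a probability vector. Before the first step, SP selects one of two modes for the entire sequence.

* **Lazy mode**, with probability $1-\varepsilon$. The expert $e^t$ for step $t$ has law $q^{t-1}$. Consecutive choices are maximally coupled, so $\Pr[e^{t+1}\ne e^t]=\frac12\|q^t-q^{t-1}\|_1$.
* **Free mode**, with probability $\varepsilon$. Each $e^t$ is drawn independently from $r^{t-1}$.

Both modes use only earlier steps, so SP is committed.

**Theorem 4** *If $\beta\le B$, the expected cost of SP satisfies*

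$$C^T_{\rm SP}\le C^T_{\rm best}+\Big(\frac1{\sqrt8}+22\,(\beta/B)^{1/4}\Big)\sqrt{BX\ln N}+22B\ln N.$$

**Proof.** Let $M=\sum_t\|q^t-q^{t-1}\|_1$. We will use the identity

$$\langle q^t,s^t\rangle-\langle q^{t-1},s^{t-1}\rangle=\langle q^{t-1},x^t\rangle-d^t+\langle q^t-q^{t-1},s^t\rangle.\tag{8}$$

The last term has absolute value at most $\frac12\|q^t-q^{t-1}\|_1$.

*Lazy mode.* Apply Lemma 1 to the levels $s^t_{e^t}$, starting from zero. Each change of expert adds at most one to the cost. Summing (8) gives $\sum_t\langle q^{t-1},x^t\rangle\ge D-M/2$. Since $f^t(x_i^t)=(1+\lambda)c_i^t-\lambda x_i^t$, the expected cost is at most

$$(1+\lambda)\Big(\sum_t\langle q^{t-1},c^t\rangle+\frac M2\Big)-\lambda D.\tag{9}$$

*Free mode.* The request $a^t=x^t_{e^t}$ has mean $\bar a^t=\langle r^{t-1},x^t\rangle$ and variance at most $\beta\bar a^t$. Define

$$y^t=\frac{Y^t-(1-\varepsilon)\langle q^t,s^t\rangle}{\varepsilon},\qquad h^t=y^t-y^{t-1}+d^t-\bar a^t.$$

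These numbers are deterministic. By (4) and (7), $y^t\in[0,1]$. By (8),

$$\varepsilon h^t=Y^t-\tilde Y^t-(1-\varepsilon)\langle q^t-q^{t-1},s^t\rangle,$$

and hence

$$\varepsilon\sum_t(h^t)_+\le\sum_t(Y^t-\tilde Y^t)_++M/2.\tag{10}$$

To leave room for the noise, put $m^t=\lambda/2+(1-\lambda)y^t$. Starting from $z^0=m^0=\lambda/2$, let $z^t$ be the projection onto $[0,1]$ of

$$\tilde z^t=z^{t-1}+m^t-m^{t-1}+a^t-\bar a^t.$$

Write $o^t=|z^t-\tilde z^t|$. Since $m^t$ is at distance at least $\lambda/2$ from both boundaries,

$$(z^t-m^t)^2\le(z^{t-1}-m^{t-1}+a^t-\bar a^t)^2-\lambda o^t.$$

The request $a^t$ is independent of $z^{t-1}$. Taking expectations and summing gives $\sum_tE[o^t]\le\lambda\sum_t\bar a^t$. Furthermore,

$$z^t-z^{t-1}+d^t-a^t\le o^t+(1-\lambda)h^t+\lambda(d^t-\bar a^t)\le o^t+(h^t)_++\lambda d^t.$$

Lemma 1, applied to the sequence $z^t$, bounds the expected cost by

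$$(1+\lambda)\sum_t\langle r^{t-1},c^t\rangle+\sum_t(h^t)_++\lambda X.\tag{11}$$

*Combining the modes.* Average (9) and (11) with weights $1-\varepsilon$ and $\varepsilon$. By (10),

$$C^T_{\rm SP}\le(1+\lambda)V-\lambda D+2\varepsilon\lambda X.$$

Since $(1+\lambda)\sum_tc_i^t\le C_i^T+\lambda(D+1)$, Lemma 3 bounds the regret by

$$(1+\lambda)(\rho+\kappa\ln N)+2\varepsilon\lambda X+\lambda.$$

Now use (3), $\lambda\le\sqrt\lambda\le1$, and

$$\kappa\ln N\le2\sqrt\lambda\,S+4\ln N,\qquad2\varepsilon\lambda X\le(2\sqrt{32}\,\lambda+2\sqrt\lambda)S.$$

The regret is at most $(1/\sqrt8+22\sqrt\lambda)S+22\ln N$, as claimed. ■

## 3 The Fractional Shadow Price Algorithms

Convex costs remove the need for sampling, as in the Weighted Fractional algorithm of [10]. The two algorithms in this section are deterministic, so their bounds also hold against adaptive adversaries.

The first runs Algorithm 1 with $\kappa=0$ and $c_i^t=f^t(x_i^t)$, and commits to the combination $w^{t-1}$ for step $t$.

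**Theorem 5** *If all $f^t$ are convex and $\beta\le B$, this algorithm has regret at most*

$$\Big(\frac1{\sqrt8}+2\sqrt{\beta/B}\Big)\sqrt{BX\ln N}+6B\ln N.$$

**Proof.** By (4), $Y^t\in[0,1]$. Lemma 1 for this sequence and Jensen's inequality bound the cost by $V$. Apply Lemma 3 and (3). ■

An informed algorithm can avoid any dependence on $\beta$. Extend $f^t$ to $\mathbb R$ with slope zero below $0$ and slope one above $b^t$. This preserves (2), and also convexity where present.

Suppose the algorithm chooses *targets* $y^t\in[0,1]$, with $y^0=0$, and requests the projection of $y^t-y^{t-1}+d^t$ onto $[0,b^t]$. By Lemma 1, it pays at most

$$\sum_tf^t(y^t-y^{t-1}+d^t).\tag{12}$$

We use the following minimax theorem [9]. If a real function $g(a,b)$ is convex and continuous in $a$ on a compact convex set, and concave in $b$ on a convex set, then $\min_a\sup_bg=\sup_b\min_ag$.

With $\eta$ as before, let

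$$\Gamma^t(w,v)=\sum_iw_i\Big(vs_i^t-C_i^t-\frac\eta{32}X_i^t\Big)+\Big(\frac1\eta+2\Big)H(w)+\frac\eta2\Psi(w,v;s^t).$$

The second algorithm chooses the target $y^t$ minimizing

$$f^t(y-y^{t-1}+d^t)+\max_{w,v}\big(\Gamma^t(w,v)-vy\big).$$

**Theorem 6** *If all $f^t$ are convex, this informed algorithm has regret at most $\sqrt{BX\ln N/8}+4B\ln N$, for purchases of any size.*

**Proof.** Let $\Lambda^t=\max_{w,v}(\Gamma^t(w,v)-vy^t)$. Fix $(w,v)$, and let $y\in[0,1]$ minimize $f^t(x)-vy$, where $x=y-y^{t-1}+d^t$. There is a subgradient $\hat v\in[0,1]$ of $f^t$ at $x$ with $(\hat v-v)(y'-y)\ge0$ for all $y'\in[0,1]$. Since $x-x_i^t=(s_i^{t-1}-y^{t-1})-(s_i^t-y)$, we obtain

$$f^t(x)-f^t(x_i^t)+v(s_i^t-y)\le\hat v(s_i^{t-1}-y^{t-1})-|\hat v-v|\,|s_i^t-y|.$$

Parts (b) and (a) of Lemma 2 give

$$\Psi(w,v;s^t)\le\Psi(w,\hat v;s^{t-1})+\frac{\langle w,x^t\rangle}{16}+|\hat v-v|\sum_iw_i|s_i^t-y|.$$

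Together these imply

$$f^t(x)+\Gamma^t(w,v)-vy\le\Gamma^{t-1}(w,\hat v)-\hat vy^{t-1}\le\Lambda^{t-1}.$$

By Lemma 2(c) and the minimax theorem, the $t$-th summand of (12) is at most $\Lambda^{t-1}-\Lambda^t$. Finally, $\Lambda^0=(1/\eta+2)\ln N$ and $\Lambda^T\ge-C^T_{\rm best}-\eta X/32$. Substituting $\eta$ completes the proof. ■

## 4 The Value Function Algorithm

For nonconvex costs and large purchases, the *Value Function (VF)* algorithm replaces the shadow price by a function of the level. Call a function on an interval *regular* if it is nondecreasing and 1-Lipschitz.

Fix $\tau\in[0,1]$ and put

$$\ell(u)=\tau^2+(1-2\tau)u,\qquad\phi(u)=u(1-u)-\ell(u)/2.$$

On $[0,1]$ we have $0\le u(1-u)\le\ell(u)\le1$. Hence $|\phi|\le\ell/2\le1/2$. Also, $|\phi'|\le3/2$ and $\phi''=-2$.

Let $U$ be regular on $[0,1]$ and let $a\le b$. A regular function $P$ on $[a,b]$ is *admissible* if $P\le U$, with equality at both endpoints. Define

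$$\Phi(U;a,b)=\Phi(U;b,a)=\sup_{P\text{ admissible}}\int_a^b\phi(P').$$

Consider one step. Write $s_i,s_i'$ for the levels before and after it, and omit the superscript $t$. Set

$$\hat U(s)=\max_{y\in[0,1]}\big(U(y)-f(y-s+d)\big),$$

$$\delta_i=\hat U(s_i)-U(s_i')+f(x_i),\qquad k_i=\tau^2x_i+(1-2\tau)f(x_i).$$

The function $\hat U$ is regular, $\delta_i\ge0$, and $k_i=\int_0^{x_i}\ell(f')\ge0$.

**Lemma 7** *For all experts $i,j$,*

$$\Phi(U;s_i',s_j')\le\Phi(\hat U;s_i,s_j)+\tfrac12|k_i-k_j|+2(\delta_i+\delta_j).$$

**Proof.** By symmetry, assume $a:=s_i\le b:=s_j$.

Suppose first that $s_i'>s_j'$. Apply $|\phi|\le\ell/2$ on both intervals. The difference of the two values of $\Phi$ is at most

$$\tfrac12\Big(\tau^2(x_i-x_j)+(1-2\tau)\big(U(s_i')-U(s_j')+\hat U(b)-\hat U(a)\big)\Big).$$

This equals $\frac12\big(k_i-k_j+(1-2\tau)(\delta_j-\delta_i)\big)$, which suffices.

Now let $s_i'\le s_j'$, and let $P$ be admissible for $U$ on $[s_i',s_j']$. We construct a regular $Q\le\hat U$ on $[a,b]$ with $Q(a)\ge\hat U(a)-\delta_i$, $Q(b)\ge\hat U(b)-\delta_j$, and

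$$\int\phi(P')\le\int\phi(Q')+\tfrac12|k_i-k_j|+\tfrac12(\delta_i+\delta_j).\tag{13}$$

For $m\in\{i,j\}$, put $P_m(s)=P(s+x_m-d)-f(x_m)$. Both functions lie below $\hat U$ wherever they are defined in $[a,b]$. Also, $P_i(a)=\hat U(a)-\delta_i$ and $P_j(b)=\hat U(b)-\delta_j$.

*Case $x_i\le x_j$.* Both functions are defined throughout $[a,b]$.

* If they agree at some point $c$, let $Q=P_i$ to its left and $Q=P_j$ to its right.
* If $P_i>P_j$ throughout, take $Q=P_i$ and $c=b$.
* If $P_j>P_i$ throughout, take $Q=P_j$ and $c=a$.

In each case the endpoint conditions hold, and $|P_i(c)-P_j(c)|\le\delta_i+\delta_j$. The slopes of $Q$ are those of $P$ with the window $[c+x_i-d,\,c+x_j-d]$ deleted. On this window, $P$ rises by $f(x_j)-f(x_i)+P_j(c)-P_i(c)$. Thus $\phi\le\ell/2$ gives (13).

*Case $x_i>x_j$.* Let $c=b-(x_i-x_j)\ge a$. Set $Q=P_i$ on $[a,c]$, and

$$Q(s)=\max\{P_i(c),\,P_j(b)-b+s\}\quad\text{on }[c,b].$$

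We have $P_j(b)-P_i(c)=f(x_i)-f(x_j)\in[0,b-c]$. Hence $Q$ is regular and $Q(b)=P_j(b)$. Regularity of $\hat U$ gives $Q\le\hat U$. The first piece has exactly the slopes of $P$, and the second contributes at least $-\frac12(k_i-k_j)$ to $\int\phi(Q')$. Again (13) holds.

It remains to repair the endpoints. Replace $Q$ by its maximum with $\hat U(a)$, and then with $\hat U(b)-b+s$. The result is admissible for $\hat U$. The two replacements add nonnegative monotone functions bounded by $\delta_i$ and $\delta_j$, respectively. So $Q'$ changes by at most $\delta_i+\delta_j$ in $L^1$, and

$$\int\phi(Q')\le\Phi(\hat U;a,b)+\tfrac32(\delta_i+\delta_j).$$

Combine this with (13) and take the supremum over $P$. ■

Let $\eta\in(0,1]$ now be a free parameter, and put $K_i^t=\tau^2X_i^t+(1-2\tau)C_i^t$. For regular $U$, define

$$\Gamma^t(w,U)=\sum_iw_i\Big(U(s_i^t)-C_i^t-\frac\eta4K_i^t\Big)+\Big(\frac1\eta+3\Big)H(w)+\frac\eta4\sum_{i,j}w_iw_j\Phi(U;s_i^t,s_j^t).$$

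VF maintains the law $\mu^{t-1}$ of its previous target. Among the laws $\pi$ of pairs $(y,y')\in[0,1]^2$ with first marginal $\mu^{t-1}$, it chooses one minimizing

$$\sup_{w,U}\Big(E_\pi\big[f^t(y'-y+d^t)-U(y')\big]+\Gamma^t(w,U)\Big).\tag{14}$$

It then draws $y^t$ from $\pi$ conditionally on $y^{t-1}$. We make no claim about its running time.

**Theorem 8** *For $0<\eta\le1/B$, $\tau\in[0,1]$ and every expert $i$,*

$$C^T_{\rm VF}\le C_i^T+\frac{\eta B}4\Big(\tau^2X_i^T+(1-2\tau)C_i^T\Big)+\Big(\frac1\eta+3B\Big)\ln N.$$

*Setting $\tau=0$ gives $C^T_{\rm VF}\le(1+\eta B/4)C^T_{\rm best}+(1/\eta+3B)\ln N$. Setting $\tau=1/2$ and $\eta=\min\{4\sqrt{\ln N/(BX)},1/B\}$ gives regret at most $\frac12\sqrt{BX\ln N}+4B\ln N$.*

**Proof.** We first show that $\Gamma^t$ is concave. Replace each $\Phi$ by $\phi_{ij}=\int\phi(P_{ij}')$, with $P_{ij}$ admissible. The tuples $(w,U,(P_{ij}))$ form a convex set. It suffices to prove concavity on this set, since a partial supremum preserves concavity.

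Along a segment with $w>0$, put

$$A^2=\sum_i\frac{\dot w_i^2}{w_i},\qquad n_{ij}^2=\int(\dot P_{ij}')^2,\qquad R^2=\frac12\sum_{i,j}w_iw_jn_{ij}^2.$$

The intervals have length at most one, and $P_{ij}$ agrees with $U$ at their endpoints. Therefore

$$|\dot U(s_i^t)-\dot U(s_j^t)|\le n_{ij},\qquad|\phi_{ij}|\le\tfrac12,\qquad|\dot\phi_{ij}|\le\tfrac32n_{ij},\qquad\ddot\phi_{ij}=-2n_{ij}^2.$$

The variance of $\dot U(s_i^t)$ under $w$ is at most $R^2$. Thus $\sum_iw_iU(s_i^t)$ has second derivative at most $2AR$. The double sum has second derivative

$$\sum_{i,j}\Big(2\dot w_i\dot w_j\phi_{ij}+2(\dot w_iw_j+w_i\dot w_j)\dot\phi_{ij}+w_iw_j\ddot\phi_{ij}\Big)\le A^2+6AR-4R^2.$$

Here we used Cauchy–Schwarz and $\sum_{i,j}w_iw_j(\dot w_i/w_i+\dot w_j/w_j)^2=2A^2$. The total second derivative is at most

$$-\Big(\frac1\eta+3-\frac\eta4\Big)A^2+\Big(2+\frac{3\eta}2\Big)AR-\eta R^2,$$

which is nonpositive for $\eta\le1$.

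Next, Lemma 7 and $|k_i-k_j|\le k_i+k_j$ give

$$\Gamma^t(w,U)\le\Gamma^{t-1}(w,\hat U)-(1-\eta)\langle w,\delta\rangle\le\Gamma^{t-1}(w,\hat U).$$

Let $\Lambda^t=\sup_{w,U}\big(\Gamma^t(w,U)-\int U\,d\mu^t\big)$. For fixed $U$, the minimum over $\pi$ of the expectation in (14) is $-\int\hat U\,d\mu^{t-1}$. It is attained by moving to the smallest maximizer in the definition of $\hat U$. The laws $\pi$ form a weakly compact convex set, so the minimax theorem yields

$$E\big[f^t(y^t-y^{t-1}+d^t)\big]+\Lambda^t\le\Lambda^{t-1}.$$

We have $\Lambda^0=(1/\eta+3)\ln N$. Taking $U=0$ and the point mass on $i$ gives $\Lambda^T\ge-C_i^T-\eta K_i^T/4$. Sum over $t$ and use (12). Undoing the normalization replaces $\eta$ by $\eta B$. ■

## 5 Lower Bounds

We return to the original units. Let $g_N$ be the expected maximum of $N$ independent standard Gaussian variables. It is classical that $g_N/\sqrt{2\ln N}\to1$.

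**Theorem 9** *Fix $B$, $N$ and $\beta\le B$. There are random inputs with linear cost functions, total demand $D=nB$ and length $T=n(2\lceil B/\beta\rceil+\lceil B\rceil)$ for which, as $n\to\infty$:*

(a) *every algorithm, even an informed one, has expected regret at least $(g_N/4-o(1))\sqrt{BD}$;*

(b) *if $\beta=B$, every committed algorithm has expected regret at least $(g_N/2-o(1))\sqrt{BD}$.*

Since $D/T\to1$ as $B,\beta\to\infty$, this gives all the lower bounds stated in Section 1.3.

**Proof.** The input has $n$ rounds of three phases. The first two phases have no demand and last $\lceil B/\beta\rceil$ steps each. The third spreads a demand of $B$ over $\lceil B\rceil$ steps, at unit price one. In every round, each expert independently chooses one of the first two phases by a fair coin and fills its buffer there.

Each round also has an independent fair bit $Z$. The unit prices in its first two phases are $(1/2,Z)$ for (a) and $(1-Z,Z)$ for (b).

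Let $\sigma_0,\sigma_1,\sigma_3$ be the algorithm's levels at the start of a round, after its first phase, and at its end. The level $\sigma_1$ is independent of $Z$. In (a), the bit has not yet been revealed. In (b), the first phase is a single step, for which the algorithm has already committed.

In both constructions, the first phase therefore has expected cost $E[\sigma_1-\sigma_0]/2$. The remaining phases cost $B+\sigma_3-\sigma_1$ if $Z=1$, and at least $\sigma_3$ if $Z=0$. The round has expected cost at least

$$B/2+E[\sigma_3]-E[\sigma_0]/2.$$

Summing over rounds gives at least $nB/2$.

In a given round, the average cost of the two expert strategies has expectation $B/2$. Each expert deviates from this average by $\pm B/4$ in (a) and by $\pm B/2$ in (b). The signs are independent and fair across rounds and experts. By the central limit theorem and uniform integrability, the expected minimum of $N$ sums of $n$ such signs is $-(g_N+o(1))\sqrt n$. The claims follow from $B\sqrt n=\sqrt{BD}$. ■

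Finally, we show why an assumption such as (2) is needed, both here and in (1).

**Proposition 10** *If (2) is weakened to $0\le f^t(x)\le x$, every algorithm has worst-case regret $\Omega(T)$, even for $B=1$, $N=2$ and convex costs.*

**Proof.** Repeat $n$ times the three steps with (unit price, demand) equal to $(1,0),(0,0),(1,1)$. Expert 1 buys one unit in the first step of each round. Expert 2 does so in the second step and pays nothing.

An algorithm with level $\sigma$ after a first step has paid at least $\sigma$ in that step and the preceding one. If $E[\sigma]\ge1/2$ in every round, its regret is at least $n/2$.

Otherwise, cut the input after a first step with $E[\sigma]<1/2$. Append $m=4n$ steps with $d^t=b^t=1$ and $f^t(x)=(mx-m+1)_+$. Expert 1 buys $1-1/m$ in each of them for free, so its total cost is at most $n$. The algorithm must buy at least $m-\sigma$ units in these steps and pays at least $m(1-\sigma)$. Its expected regret is at least $n$.

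Both inputs can be padded to length $7n$ with steps of zero demand. ■

## References

[1] J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. In *COLT*, 2018.

[2] K. Asgari. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262, 2026.

[3] P. Azimzadeh and E. Bayraktar. Continuum limits of prediction with expert advice under switching costs. arXiv:2612.29752, 2026.

[4] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39, 2000.

[5] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44, 1997.

[6] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[7] A. Daniely and Y. Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. In *ALT*, 2019.

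[8] L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. In *COLT*, 2013.

[9] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

[10] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. ECCC Report No. 52, 2010. Also in *COLT*, 2010.

[11] E. Gofer. Higher-order regret bounds with switching costs. In *COLT*, 2014.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

[13] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[14] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: from value to algorithms. In *NIPS*, 2012.

[15] R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam. Optimal power cost management using stored energy in data centers. In *SIGMETRICS*, 2011.

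[16] Z. Zhang, A. Cutkosky, and I. Paschalidis. Optimal comparator adaptive online learning with switching cost. In *NeurIPS*, 2022.
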